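# Network-Wide Anomaly Localization Using Compressed Data: Tight Bounds, and the Space Complexity of $L_2$ Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pham, Saha, Lazarescu and Venkatesh proposed to detect volume anomalies in a network of $N$ links from $O(K\log N)$ linear measurements, where $K$ is the dimension of normal traffic. We determine how much data must be kept to say *where* an anomaly is. Suppose that at most $s$ links ($s\ge2$) carry a fraction $\varepsilon\le1/2$ of the residual energy, and that the normal subspace is supplied only after compression. The task is to return, with probability $2/3$, a list containing one of these links. For list lengths between $C/\varepsilon$ and $N^{1-\gamma}$, with $\gamma>0$ fixed, we prove that $\Theta(K+\varepsilon^{-1}\log s\log N)$ non-adaptive linear measurements are necessary and sufficient. Nonlinear processing does not help: for one-pass algorithms with free randomness, on polynomially long streams of increments and decrements, the optimal memory is $\Theta(\log N)$ times this number. The same argument shows that $L_2$ sampling in such streams needs $\Omega(\log^3N)$ bits, even if all counts stay nonnegative. This matches the known upper bound and closes the gap left by the $\Omega(\log^2N)$ lower bound of 2011.

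## I. Introduction

An operator who learns that a network is behaving abnormally can act only after finding out which links are involved. The subspace method of Lakhina et al. [2] handles both steps. It removes the few traffic patterns that account for normal behavior, raises an alarm when the residual is large, and inspects the residual to find the cause. This requires the readings of all $N$ links.

Pham et al. [1] proposed to keep only a compressed snapshot $y=\Phi x$. The matrix $\Phi$ is chosen without knowledge of the traffic, has low coherence, and has $M=O(K\log N)$ rows. Their analysis and experiments concern the alarm. The uncompressed snapshot is then no longer available, so the cause must also be found from $y$. This raises three questions. How many measurements does that take? Are low-coherence matrices a good way to take them? Could a monitor that is not linear use less storage?

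We answer all three. Let the anomaly occupy at most $s$ links and carry a share $\varepsilon$ of the residual energy. We ask only for a short list that contains one affected link. When $1/\varepsilon$ and the list length are at most $N^{1-\gamma}$, the number of measurements needed has order

$$M^*=K+\frac{\ln s\,\ln N}{\varepsilon},$$

and lists of length $O(1/\varepsilon)$ suffice to attain it. Gaussian matrices and equal-norm tight frames need polynomially many measurements in $s$, rather than logarithmically many. Any one-pass monitor that handles increments and decrements needs $\Omega(M^*\log N)$ bits, which is the cost of storing $M^*$ counters. So linear compression is optimal, but its matrix has to treat links very unequally.

The result has a consequence outside network monitoring. Drawing an index $j$ with probability $x_j^2/\|x\|^2$ from a stream of updates to $x$ is called $L_2$ sampling, and it is a basic tool of streaming algorithms. Its space complexity has been known to lie between $\log^2N$ and $\log^3N$ bits since [9], and [12] records the gap as open. We prove that $\log^3N$ is the correct order.

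Section II reviews earlier work and Section III defines the problems. Section IV gives the sensing scheme and states the results, and Section V concludes. The proofs are in the appendices.

## II. Related Work

Ding and Kolaczyk [3] computed the mean, variance and approximate power of the residual test after a Gaussian projection. Sharan et al. [4] approximated subspace anomaly scores from matrix sketches. These works score whole snapshots. Li et al. [5] combined hashing with the subspace method to identify anomalous flows, but gave no lower bound.

When one link carries the whole anomaly and there is no normal subspace, localization is the heavy hitter problem. CountSketch [6] solves it with $O(\varepsilon^{-1}\log N)$ measurements.

$L_p$ sampling was introduced by Monemizadeh and Woodruff [7] and improved in [8], [9]. Jayaram and Woodruff [11] gave samplers with no relative error. At constant failure probability these use $\tilde O(\log^2N)$ bits for $p<2$ and $O(\log^3N)$ bits for $p=2$. Faster samplers appear in [12], [13]. Jowhari et al. [9] proved an $\Omega(\log^2N)$ lower bound, and Kapralov et al. [10] added the dependence on the failure probability. To our knowledge, nothing stronger was known for $p=2$ at constant failure probability.

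Our upper bound combines three existing tools: sketched regression [19], precision sampling [8], [9], and CountSketch. The main contribution is the matching lower bound. Spikes planted in noise are a standard hard input for linear sketches [14], [15], and so is the observation that most columns of a sketch are short. We add that anomalies of different widths need columns of different lengths, and that these costs add up.

Li, Nguyen and Woodruff [16] showed that algorithms for extremely long streams can be replaced by linear sketches. Hosseini et al. [17] obtained a related result by conditioning on the states between random blocks of updates. Jiang, Liu and Yu [18] gave a reduction for streams of polynomial length, including a smoothed form that saves a logarithmic factor in the number of rows. Lemma 2 below is a reduction of that type, and the principle belongs to these authors. We prove the version we need directly, using maximum entropy and the Lindeberg method.

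## III. Background and Problem Identification

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th basis vector, and $z_A$ is the restriction of $z$ to a set $A$. The letter $C$ denotes absolute constants that may change from line to line. The notation $o(1)$ refers to $N\to\infty$.

### A. The PCA residual and localization

Let $x\in\mathbb R^N$ be a snapshot. Let $\mathcal U$ be the normal subspace, with orthonormal basis $U$. The residual is

$$z=(I-UU^\top)x,$$

and $\|z\|^2$ is the squared prediction error used in [1], [2]. For $z\neq0$, the *share* of a set $A$ of links is $\|z_A\|^2/\|z\|^2$.

A randomized method **solves the $(K,s,\varepsilon)$ localization problem** if its output list $J$ satisfies

$$\Pr(J\cap A\ne\emptyset)\ge 2/3$$

for every $x$, every $\mathcal U$ of dimension at most $K$, and every set $A$ of at most $s$ links whose share is at least $\varepsilon$.

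### B. Compressed sensing and streaming monitors

A **linear scheme** draws a random seed, which determines a real matrix $\Phi$. Its output is a measurable function of the seed, $\Phi x$ and $\mathcal U$. As in [1], the matrix depends on neither $x$ nor $\mathcal U$. We allow the number of rows to be random and write $\bar M$ for its mean.

A **monitor with $S$ bits** reads a stream of updates $x_j\leftarrow x_j\pm1$, starting from $x=0$. For example, the updates may record flows opening and closing on link $j$. The monitor has at most $2^S$ states and a random seed that is not charged to its memory. Each new state is an arbitrary function of the seed, the old state and the update. The output is a function of the seed, the final state and $\mathcal U$.

A monitor must meet its guarantee on every fixed stream of length at most $N^{85}$. We have not optimized this exponent. A clock, or fresh coins at each update, can be simulated with $O(\log N)$ more bits, which affects none of our bounds. A stream is **strict** if $x\ge0$ at all times.

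### C. $L_2$ sampling

Take $\mathcal U=\{0\}$. An **$(\ell,\tau)$-sampler** outputs $\ell$ indices or reports failure. For every $x\ne0$, its output must be within total variation distance $\tau$ of $\ell$ independent draws from the distribution $(x_j^2/\|x\|^2)_j$.

The usual definition allows a constant failure probability, a constant relative error below 1, and an additive error $N^{-c}$ with $c>1$. For large $N$, such an algorithm is a $(1,\tau)$-sampler for some constant $\tau<1$.

## IV. Proposed Approach and Analysis

### A. Design of the sensing matrix

The matrix consists of four independent copies of the following pair of blocks.

The first block $\tilde G$ serves to remove normal traffic. Draw an $m\times N$ matrix $G$ with independent $\mathcal N(0,1/m)$ entries, where $m=C(K+1)$. Round the entries to multiples of $N^{-3}$ and clip them to $[-N,N]$.

The second block $HD$ serves to find links. Here $H$ is a CountSketch matrix with $b=\lceil C\varepsilon^{-1}\ln s\rceil$ buckets and $O(b\ln N)$ rows (see Appendix 1). The matrix $D$ is diagonal, with

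$$D_{jj}=\left\lceil \max(t_j,1/s)^{-1/2}\right\rceil,$$

where the $t_j$ are independent and uniform on $(0,1)$. Thus a few links are amplified strongly and many are amplified slightly.

### B. Localization with compressed data

For each copy, the decoder takes three steps.

1. Fit the normal traffic by $\hat\alpha=(\tilde GU)^+\tilde Gx$.
2. Form $HDx-HDU\hat\alpha$. This equals $HDr$, where $r=x-U\hat\alpha$.
3. Estimate $Dr$ by CountSketch, and keep the $\lceil C/\varepsilon\rceil$ links with the largest estimated magnitudes.

The output is the union of the four lists.

### C. Analysis

The hard inputs consist of noise plus a flat anomaly of unknown width:

$$x=w+\mu_k\mathbf 1_A,\qquad \mu_k^2=\lambda N/k. \tag{1}$$

Here $\mathcal U=\{0\}$, and $A$ is a uniformly random set of $k$ links. The anomaly has energy $\lambda N$ for every $k$. The coordinates of $w$ are independent. They are either all standard normal, as in the model of [1], or all have the gamma density $u^3e^{-u}/6$ on $u>0$. The second choice keeps the traffic nonnegative.

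**Lemma 1:** *Fix $\gamma\in(0,1)$ and let $N$ be sufficiently large. Let $2\le s\le N$ and $\lambda>0$. Consider a linear scheme with lists of length at most $N^{1-\gamma}$ and with $\bar M\le N^{1-\gamma}\ln^2N$. For either noise law there is a width $k\le s$ such that, under (1),*

$$\Pr(J\cap A\neq\emptyset)\le C_\gamma\frac{\lambda\bar M}{\ln s\,\ln N}+2N^{-\gamma/4}. \tag{2}$$

The reason is a budget on leverage scores, the diagonal entries of the projection onto the row space of $\Phi$. They sum to at most $M$. An affected link can be recognized only if its leverage is at least of order $k\ln N/(\lambda N)$. For $A$ to contain such a link, about $N/k$ links must have this much leverage. Each doubling of $k$ therefore uses up about $\lambda^{-1}\ln N$ of the budget.

The next lemma transfers lower bounds from matrices to arbitrary monitors.

**Lemma 2:** *Let $N$ be sufficiently large. For every monitor with $S$ bits there is a linear scheme with $\bar M\le2S/\ln N$ that has the following property. For each $y\in\mathbb R^N$ with $\|y\|\le N^3$ there is a random stream, independent of the monitor's seed, such that:*

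*(i) With probability $1-o(1)$, the stream has length at most $N^{85}$, ends at $N^{52}(y+d)$ for some $d$ with $\|d\|\le1/N$, and is strict if this final vector is nonnegative.*

*(ii) For every $\mathcal U$, the output of the monitor on this stream and the output of the scheme on $y$ are within total variation distance $o(1)$.*

*Both error terms are uniform, and every output of the scheme is a possible output of the monitor.*

Our main result follows from these two lemmas and the construction above.

**Theorem 1:** *Fix $\gamma\in(0,1)$ and let $N$ be sufficiently large. Let $0\le K\le N$, $2\le s\le N$ and $N^{-(1-\gamma)}\le\varepsilon\le1/2$. Put $M^*=K+\varepsilon^{-1}\ln s\ln N$.*

*(a) The scheme of Sections IV-A and IV-B solves the $(K,s,\varepsilon)$ localization problem with at most $CM^*$ measurements and lists of length at most $C/\varepsilon$. It runs as a monitor with $CM^*\ln N$ bits.*

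*(b) There is $c_\gamma>0$ such that, even with lists of length $N^{1-\gamma}$, every linear scheme that solves the problem has $\bar M\ge c_\gamma M^*$, and every monitor that solves it has $S\ge c_\gamma M^*\ln N$.*

*Remarks:* Applying (b) with $\gamma/2$ shows that the two parts match throughout the stated range. For fixed $K$ and $s=N^{\Omega(1)}$, the budget $O(K\log N)$ of [1] is too small for localization, even when the anomaly carries half of the residual energy. For $K\gg\varepsilon^{-1}\log s$ it is larger than necessary.

Raising an alarm for such a strong anomaly is much cheaper. If $\dim\mathcal U=K$ and $G$ has $m>K$ Gaussian rows as above, the squared distance from $Gx$ to $G\mathcal U$ is distributed as $\|z\|^2\chi^2_{m-K}/m$. Hence $K+O(1)$ measurements notice a doubling of the residual energy with constant confidence.

**Theorem 2:** *Fix $\gamma,\tau\in(0,1)$, and let $1\le\ell\le N^{1-\gamma}$. Every linear $(\ell,\tau)$-sampler has $\bar M=\Omega(\ell\log^2N)$. Every monitor that is an $(\ell,\tau)$-sampler has*

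$$S=\Omega(\ell\log^3N),$$

*even if it is required to work only on strict streams. The implied constants depend only on $\gamma$ and $\tau$.*

*Remarks:* Running $O_\tau(\ell)$ independent copies of the sampler of [11] takes $O_\tau(\ell\log^3N)$ bits, so the memory bound is tight. For $\ell=1$, we may apply the theorem to the first $\lfloor N^{1/85}\rfloor$ links. The bound $\Omega(\log^3N)$ therefore already holds for streams of length at most $N$.

Finally, call an $M\times N$ matrix *balanced* if all its leverage scores are at most $2M/N$.

**Corollary:** *Assume the parameter ranges of Theorem 1. Suppose a linear scheme with $M$ rows solves the problem with lists of length at most $N^{1-\gamma}$, and its matrix is balanced with probability at least $1/2$. Then*

$$M\ge c_\gamma\,\varepsilon^{-1}\min(s,N^{\gamma/10})\ln N.$$

*Remarks:* Every equal-norm tight frame is balanced. This includes every matrix that meets the Welch bound, which is the design target in [1]. A Gaussian matrix is balanced with high probability once $M\ge C\ln N$. For wide anomalies, these designs are thus polynomially worse than the one in Section IV-A.

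## V. Conclusion

We have determined, up to constant factors, the number of measurements and the memory needed to locate a volume anomaly from compressed data. Normal traffic costs an additive $K$ measurements. Not knowing the width of the anomaly multiplies the heavy hitter cost by $\log s$. The same effect accounts for the third logarithm in the space complexity of $L_2$ sampling.

We have treated the normal subspace as given to the decoder and have not analyzed its estimation from a training window. The bounds are for constant success probability. The memory lower bounds use decrements, and we do not claim them for streams of increments only.

## Appendix 1: Results Used

**(F1)** [21]. Let $p\ge q$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$.

**(F2)** [6]. For each $b\ge1$ there is a random matrix $H$ with entries in $\{0,\pm1\}$ and $O(b\ln N)$ rows such that the following holds. For each fixed $u\in\mathbb R^N$, an estimate $\hat u$ computed from $H$ and $Hu$ satisfies $\|\hat u-u\|_\infty\le2\|u\|/\sqrt b$ with probability at least $0.99$.

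**(F3)** [20]. For every $M\times N$ matrix $\Phi$ and every $\theta>0$, there is a diagonal matrix $W$ with entries in $[0,1]$ that has two properties. At most $M/\theta$ of its diagonal entries differ from 1. The orthogonal projection $P$ onto the row space of $\Phi W$ satisfies $P_{jj}\le\theta$ for all $j$.

**(F4)** The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(v,\Sigma)$ is at most $\|\Sigma^{-1/2}v\|$. This follows from Pinsker's inequality.

## Appendix 2: Proof of Lemma 1

**Step 1: shifting the noise.** We claim that there is an absolute constant $C_0\ge1$ such that

$$\mathbb E\varphi(w+h)\le e^{C_0\|h\|^2}\sqrt{\mathbb E\varphi(w)}+C_0\|h\|^2\|h\|_\infty^2 \tag{3}$$

for all measurable $\varphi:\mathbb R^N\to[0,1]$ and all $h$ with $\|h\|_\infty\le1$.

For Gaussian noise, the likelihood ratio of $w+h$ to $w$ has second moment $e^{\|h\|^2}$, and Cauchy–Schwarz gives (3).

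For gamma noise, let $\Omega=\{u:u_i>2|h_i|\text{ for all }i\}$. Since $\Pr(w_i\le t)\le t^4/24$,

$$\Pr(w+h\notin\Omega)\le\sum_i\Pr(w_i\le3|h_i|)\le4\|h\|^2\|h\|_\infty^2 .$$

On $\Omega$ the likelihood ratio is $\prod_iL_i(u_i)$, where $L_i(u)=(1-h_i/u)^3e^{h_i}$. For $u>2|h_i|$ we have $|L_i(u)-1|\le C|h_i|(1+1/u)$. Also $\mathbb Ew_i^{-2}<\infty$ and $\mathbb E[L_i(w_i);\,w_i>2|h_i|]\le1$. Writing $L_i^2=(L_i-1)^2+2L_i-1$, we obtain

$$\mathbb E\big[L_i(w_i)^2;\ w_i>2|h_i|\big]\le Ch_i^2+2-\Pr(w_i>2|h_i|)\le1+Ch_i^2 .$$

Multiplying over $i$ and applying Cauchy–Schwarz on $\Omega$ proves (3).

**Step 2: imitating a spike by a small shift.** Fix the seed, so that $\Phi$ has a fixed number $M$ of rows. Put

$$\theta=N^{-\gamma/2},\qquad \eta=\frac{\gamma}{10C_0}.$$

Take $W$ and $P$ from (F3). Let $p_j=P_{jj}$ and $E=\{j:W_{jj}\ne1\}$. Then

$$\sum_jp_j\le M,\qquad |E|\le M/\theta .$$

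For $j\notin E$, set $v_j=WPe_j$. We have $\Phi WP=\Phi W$ and $P_{ij}^2\le P_{ii}P_{jj}$. Therefore

$$\Phi v_j=\Phi e_j,\qquad\|v_j\|^2\le p_j,\qquad\|v_j\|_\infty^2\le\theta p_j. \tag{4}$$

Call $j$ *hidden at width $k$* if $j\notin E$ and $\mu_k^2p_j\le\eta\ln N$.

**Step 3: hidden links are rarely found.** Let $k\le N^{\gamma/10}$. Let $A'$ be a uniformly random set of $k-1$ links, and let $J'$ be the output on $w+\mu_k\mathbf 1_{A'}$. Put $q_j=\Pr(j\in J'\mid j\notin A')$. Since $\Pr(j\notin A')\ge1/2$,

$$\sum_jq_j\le2\,\mathbb E|J'|\le2N^{1-\gamma}. \tag{5}$$

Let $j$ be hidden. The law of $A\setminus\{j\}$ given $j\in A$ is the law of $A'$ given $j\notin A'$. By (4), adding $\mu_ke_j$ to the input has the same effect on the measurements as adding $h=\mu_kv_j$. This vector satisfies

$$\|h\|^2\le\eta\ln N,\qquad \|h\|_\infty^2\le\theta\eta\ln N\le1 .$$

Let $\varphi(u)$ be the probability, over $A'$ conditioned on $j\notin A'$, that $j$ is listed on input $u+\mu_k\mathbf 1_{A'}$. Then (3) gives

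$$\Pr(j\in J\mid j\in A)\le N^{\gamma/10}\sqrt{q_j}+\theta\ln^2N .$$

Multiply by $\Pr(j\in A)=k/N$ and sum over hidden $j$. By (5) and Cauchy–Schwarz, $\sum_j\sqrt{q_j}\le\sqrt2\,N^{1-\gamma/2}$. Hence, for large $N$,

$$\Pr(J\cap A\text{ contains a hidden link})\le k\left(\sqrt2\,N^{-2\gamma/5}+N^{-\gamma/2}\ln^2N\right)\le N^{-\gamma/4}. \tag{6}$$

**Step 4: the widths share one budget.** Let $\mathcal D$ be the set of powers of two in $[1,s^{\gamma/10}]$. Then $|\mathcal D|\ge(\gamma/10)\ln s$.

Put $\kappa_j=\lambda Np_j/(\eta\ln N)$. A link $j\notin E$ fails to be hidden at width $k$ exactly when $k<\kappa_j$. By (6) and a union bound, the success probability at width $k\in\mathcal D$ is at most

$$\frac kN\,\#\{j:k<\kappa_j\}+\frac{k|E|}{N}+N^{-\gamma/4}. \tag{7}$$

The powers of two below $\kappa_j$ sum to at most $2\kappa_j$. Thus

$$\sum_{k\in\mathcal D}\frac kN\,\#\{j:k<\kappa_j\}\le\frac2N\sum_j\kappa_j\le\frac{2\lambda M}{\eta\ln N}.$$

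Now average (7) over $k\in\mathcal D$ and over the seed. The first term contributes at most $20\lambda\bar M/(\gamma\eta\ln s\ln N)$. The second contributes at most

$$N^{3\gamma/5-1}\bar M\le N^{-2\gamma/5}\ln^2N\le N^{-\gamma/4}.$$

Some $k\in\mathcal D$ has success probability at most the average, which proves (2). ∎

## Appendix 3: Proof of Lemma 2

Set

$$T=N^{48},\qquad R=N^{33},\qquad\nu=N^{50},\qquad\rho=N^{52}.$$

To *add* an integer vector means to go through the links in order and move each one monotonically by unit updates. Floors of vectors are taken coordinatewise.

**Step 1: the stream.** Draw independent vectors $V_1,\dots,V_T\sim\mathcal N(0,R^2I)$ and $Z\sim\mathcal N(0,\nu^2I)$. First add $N^{83}\mathbf 1$. Then add $X_t=\lfloor V_t\rfloor$ for $t=1,\dots,T$. Finally add

$$\Big\lfloor\rho y-Z-\sum_tX_t\Big\rfloor-N^{83}\mathbf 1. \tag{8}$$

The final vector is $\lfloor\rho y-Z\rfloor$.

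With probability $1-o(1)$, we have $\|Z\|\le2\nu\sqrt N$ and $\|V_t\|_\infty\le RN$ for all $t$. On this event the final vector is $\rho(y+d)$ with $\|d\|\le3N^{-3/2}\le1/N$, and the length is at most $N^{85}$. The blocks $X_t$ move each coordinate by at most $2N^{82}$ in total, so all coordinates stay nonnegative before (8). During (8), each coordinate moves monotonically to its final value. This proves (i).

**Step 2: few directions have small conditional variance.** Let $\sigma_0$ be the state after $N^{83}\mathbf 1$ is added, and let $\sigma_t$ be the state after $X_t$ is added. Let $\xi$ consist of the seed and $\sigma_0,\dots,\sigma_T$. Its law does not depend on $y$.

For a fixed seed, prescribing these states imposes a separate condition $V_t\in E_t$ on each block. Here $E_t$ is the set of vectors that take $\sigma_{t-1}$ to $\sigma_t$. So given $\xi$, the $V_t$ are independent, and $V_t$ has the law $\mathcal N(0,R^2I)$ conditioned on $E_t$. Let $m_t$ and $\Sigma_t$ be its conditional mean and covariance.

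Let $\pi_t$ be the Gaussian measure of $E_t$. It is the transition probability from $\sigma_{t-1}$ to $\sigma_t$. Hence $\mathbb E\ln(1/\pi_t)$ is a conditional entropy of $\sigma_t$, and is at most $S\ln2$.

For positive definite $X$, define

$$\psi(X)=\operatorname{tr}X-N-\ln\det X .$$

The relative entropy of the conditional law of $V_t$ with respect to $\mathcal N(0,R^2I)$ equals $\ln(1/\pi_t)$. A Gaussian maximizes entropy for a given covariance, so this relative entropy is at least $\psi(\Sigma_t/R^2)/2$. Put $\Sigma=\sum_t\Sigma_t$. Since $\psi$ is convex,

$$\mathbb E\,\psi\!\left(\frac{\Sigma}{TR^2}\right)\le2S\ln2. \tag{9}$$

Let $\Pi$ be the projection onto the span of the eigenvectors of $\Sigma$ with eigenvalue below $TR^2/N$. Each eigenvalue $a$ of $\Sigma/(TR^2)$ contributes $a-1-\ln a\ge0$ to $\psi$. When $a<1/N$, it contributes at least $\ln N-1$. So (9) gives

$$\mathbb E\operatorname{rank}\Pi\le\frac{2S\ln2}{\ln N-1}\le\frac{2S}{\ln N}.$$

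**Step 3: the linear scheme.** By (8), the monitor's output has the form

$$F\Big(\xi,\ \rho y-Z-\sum_tX_t,\ \mathcal U\Big)$$

for a fixed function $F$. The linear scheme draws $\xi$, then $\Gamma\sim\mathcal N(\sum_tm_t,\Sigma)$ and an independent $Z$. It measures $\Pi y$, using $\operatorname{rank}\Pi$ rows, and outputs

$$F(\xi,\ \rho\Pi y-Z-\Gamma,\ \mathcal U).$$

We compare the middle arguments of $F$, conditionally on $\xi$, by three replacements.

*Replace $\sum_tX_t$ by $\sum_tV_t$.* Given all the $V_t$, this shifts $Z$ by a vector of norm at most $T\sqrt N$. By (F4), the cost in total variation is at most $T\sqrt N/\nu=N^{-3/2}$.

*Replace $\sum_tV_t$ by $\Gamma$.* For measurable $\varphi$ with values in $[0,1]$, put $g(v)=\mathbb E\varphi(v+Z)$. Differentiating the Gaussian density shows that the third derivative of $g$ in any unit direction is at most $\sqrt6\,\nu^{-3}$ in absolute value.

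Exchange the $V_t$ one at a time for independent $V_t'\sim\mathcal N(m_t,\Sigma_t)$. In the Taylor expansion about $m_t$, the terms of order at most two have equal conditional expectations. Exchange $t$ therefore changes the conditional expectation of $g$ by at most

$$\nu^{-3}\,\mathbb E\big[\|V_t-m_t\|^3+\|V_t'-m_t\|^3\,\big|\,\xi\big]\le32\,\nu^{-3}\,\mathbb E\big[\|V_t\|^3\,\big|\,\xi\big].$$

The inequality uses Jensen's inequality and the Gaussian bound $\mathbb E[\|V_t'-m_t\|^3\mid\xi]\le3(\operatorname{tr}\Sigma_t)^{3/2}$. The right side does not depend on $\varphi$. Summing over $t$ and averaging over $\xi$ bounds the cost by

$$CTR^3N^{3/2}/\nu^3=CN^{-3/2}.$$

*Replace $y$ by $\Pi y$.* The vector $Z+\Gamma$ is Gaussian with covariance $\Sigma+\nu^2I$. The shift $\rho(I-\Pi)y$ lies in the span of its eigenvectors with eigenvalue at least $TR^2/N$. By (F4), the cost is at most

$$\frac{\rho N^3\sqrt N}{R\sqrt T}=N^{-3/2}.$$

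The three costs sum to $O(N^{-3/2})$, which proves (ii). ∎

## Appendix 4: Proof of Theorem 1

### Part (a)

Fix $x$, $\mathcal U$ and $A$, and consider one of the four copies.

**Removing normal traffic.** By (F1), with probability at least $0.9$, the singular values of $GU$ lie in $[1/2,2]$ and $\|Gz\|\le2\|z\|$. Call this event $\mathcal E$. On $\mathcal E$, fitting with the unrounded matrix $G$ would leave the vector $z-\Delta$, where

$$\Delta=U(GU)^+Gz,\qquad\|\Delta\|\le4\|z\| .$$

Since $U^\top z=0$, the vector $Gz$ is independent of $GU$. Replacing $Gz$ by $-Gz$ therefore preserves their joint law. It also preserves $\mathcal E$ and changes the sign of $\Delta$. At least one of $\|(z-\Delta)_A\|$ and $\|(z+\Delta)_A\|$ is at least $\|z_A\|$. So with probability at least $0.45$, $\mathcal E$ holds and

$$\|z-\Delta\|\le5\|z\|,\qquad\|(z-\Delta)_A\|\ge\sqrt\varepsilon\,\|z\| .$$

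Clipping occurs with probability $o(1)$, and rounding changes $G$ by $O(N^{-2})$ in operator norm. The pseudoinverse is Lipschitz, with an absolute constant, on matrices of full column rank whose singular values lie in $[1/4,4]$. Hence, on $\mathcal E$ and without clipping, $r=z-U(\tilde GU)^+\tilde Gz$ differs from $z-\Delta$ by $O(N^{-2})\|z\|$. Since $\varepsilon\ge1/N$, with probability at least $0.4$ we have $r\ne0$ and

$$\|r_A\|^2\ge\varepsilon'\|r\|^2,\qquad\varepsilon'=\varepsilon/144. \tag{10}$$

If $\mathcal U=\{0\}$, then $r=z$ and (10) always holds.

**Finding a link.** Condition on an $r$ that satisfies (10), and normalize $\|r\|=1$. The matrices $D$ and $H$ are independent of $r$. Put $u=Dr$ and $a^2=\varepsilon'/4$. We use four facts.

1. The links of $A$ with $r_j^2\ge a^2/s$ carry energy at least $\varepsilon'-a^2=3a^2$. Such a link has $|u_j|\ge a$ whenever $t_j\le r_j^2/a^2$. By independence, some $j\in A$ has $|u_j|\ge a$, except with probability at most $e^{-3}$.

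2. Since $D_{jj}^2\le4/t_j$, we have $\Pr(|u_j|\ge a/3)\le36r_j^2/a^2$. By Markov's inequality, at most $1440/\varepsilon'$ links have $|u_j|\ge a/3$, except with probability at most $0.1$.

3. Since $\mathbb ED_{jj}^2\le4(1+\ln s)$, we have $\|u\|^2\le40(1+\ln s)$, except with probability at most $0.1$.

4. Given the bound in 3, (F2) and the choice of $b$ give $\|\hat u-u\|_\infty\le a/3$, except with probability at most $0.01$.

All four hold with probability at least $0.74$. In that case some $j\in A$ has $|\hat u_j|\ge2a/3$. Every link whose estimate is this large has $|u_j|\ge a/3$, so there are at most $1440/\varepsilon'$ such links. All of them are on the list.

One copy thus succeeds with probability at least $0.4\cdot0.74>0.29$. Four copies succeed with probability at least $1-0.71^4>2/3$.

The number of rows is $O(M^*)$. After $\tilde G$ is scaled by $N^3$, all entries are integers of magnitude at most $N^4$. On a stream of polynomial length, each measurement is then a counter of $O(\log N)$ bits.

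### Part (b)

Let $\mathcal L$ be the given linear scheme or, for a monitor, the scheme from Lemma 2. It suffices to show that $\mathcal L$ has $\bar M\ge c_\gamma M^*$. Shares are unchanged by scaling, so in both cases $\mathcal L$ has the following property.

> (∗) Suppose that $\|y\|\le N^3$, $\dim\mathcal U\le K$ and $|A|\le s$. Suppose also that $A$ has share at least $\varepsilon$ in $y+d$ for every $d$ with $\|d\|\le1/N$. Then the list of $\mathcal L$ on input $y$ meets $A$ with probability at least $2/3-o(1)$.

**The term $\varepsilon^{-1}\ln s\ln N$.** If $\bar M>N^{1-\gamma}\ln^2N$, then $\bar M$ already exceeds this term. Otherwise, let $y$ follow (1) with gamma noise.

We have $\mathbb Ew_j^2=20$ and $\Pr(w_j<1/N)\le N^{-4}$. So with probability $1-o(1)$, both $\|w\|^2\le30N$ and $\min_jw_j\ge1/N$ hold. Then $w+d\ge0$ and $\|w+d\|^2\le40N$ whenever $\|d\|\le1/N$. Consequently

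$$y+d\ge0,\qquad\text{and the share of }A\text{ in }y+d\text{ is at least }\frac{\lambda}{\lambda+40}. \tag{11}$$

For bounded $\lambda$ we also have $\|y\|\le N^3$.

Take $\lambda=80\varepsilon$. Since $\varepsilon\le1/2$, the share in (11) is at least $\varepsilon$. By (∗), the success probability is at least $2/3-o(1)$ for every $k\le s$. Lemma 1 now gives $\bar M\ge c_\gamma\varepsilon^{-1}\ln s\ln N$.

**The term $K$.** We may assume $K\ge100$, since otherwise the previous term dominates. Put $K'=\min(K,\lfloor N/100\rfloor)$, and suppose that $\bar M\le K'/100$.

Independently draw an $N\times K'$ standard Gaussian matrix $B$, a vector $\alpha\sim\mathcal N(0,I_{K'})$ and a uniformly random link $j$. Let

$$\mathcal U=\operatorname{range}B,\qquad y=NB\alpha+e_j,\qquad A=\{j\}.$$

With probability $1-o(1)$, $\|y\|\le N^3$. Since $\mathbb E(UU^\top)_{jj}=K'/N$, we have $(UU^\top)_{jj}\le0.1$ with probability at least $0.9$. In that case the residual of $y+d$ has norm at most $1+1/N$, and its $j$th coordinate is at least $0.9-1/N$. So $A$ has share at least $1/2$. By (∗),

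$$\Pr(j\in J)\ge0.6-o(1). \tag{12}$$

On the other hand, we may assume that $\Phi$ has orthonormal rows. By Markov's inequality, it has at most $K'/4$ rows with probability at least $0.96$. The matrix $\Phi B$ is then standard Gaussian, and (F1) with $t=4$ gives $\Phi BB^\top\Phi^\top\succeq I$ with probability at least $0.99$.

Condition on such a seed and such a $B$. By (F4), $\Phi y$ is within total variation distance $1/N$ of $N\Phi B\alpha$, which is independent of $j$. Hence

$$\Pr(j\in J)\le0.05+N^{-\gamma}+1/N .$$

This contradicts (12). Therefore $\bar M>K'/100\ge K/20000$.

The larger of the two terms is at least $M^*/2$, which completes the proof. ∎

## Appendix 5: Proofs of Theorem 2 and the Corollary

**Theorem 2.** Regard the sampled indices as a list, and a failure as the empty list. Let $\mathcal L$ be the given linear sampler, or the scheme that Lemma 2 produces from the given monitor. We may assume $\bar M\le N^{1-\gamma}\ln^2N$, since otherwise $\bar M\ge\ell\ln^2N$ already.

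Use (1) with gamma noise and

$$\lambda=\frac{80}{(1-\tau)\ell}.$$

With probability $1-o(1)$, (11) holds. In the case of a monitor, Lemma 2(i) then shows that the stream is strict and has admissible length with probability $1-o(1)$. Under (11), $\ell$ exact independent samples all miss $A$ with probability at most

$$(1+\lambda/40)^{-\ell}\le\frac1{1+\lambda\ell/40}\le\frac{1-\tau}2 .$$

The sampler loses at most $\tau$ against exact sampling. So for every width $k$, the list of $\mathcal L$ meets $A$ with probability at least $(1-\tau)/2-o(1)$. Lemma 1 with $s=N$ gives

$$\bar M\ge c_\gamma(1-\tau)^2\,\ell\ln^2N$$

for large $N$. For a monitor, $S\ge\bar M\ln N/2$ gives the memory bound. ∎

**Corollary.** Let $k=\min(s,\lfloor N^{\gamma/10}\rfloor)$, and use (1) with gamma noise and $\lambda=80\varepsilon$. With $\eta$ and $\theta$ as in Appendix 2, suppose that

$$M\le\frac{\eta k\ln N}{160\,\varepsilon}.$$

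Then $2M/N\le\theta$ for large $N$. For a balanced matrix we may therefore take $W=I$ in Step 2 of Appendix 2. This gives $E=\emptyset$ and $\mu_k^2p_j\le160\varepsilon M/k\le\eta\ln N$ for all $j$, so every link is hidden.

By (6), the overall success probability is at most $1/2+N^{-\gamma/4}$. By (11), a correct scheme succeeds with probability at least $2/3-o(1)$. This is a contradiction. ∎
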